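# A $K^{3/2}$ barrier for uniform $K$-step support recovery via simultaneous orthogonal matching pursuit with different RIP matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous orthogonal matching pursuit (SOMP) estimates the joint support of $L$ signals of length $n$, each observed through its own matrix. We study noiseless recovery of all supports of size at most $K$, with no wrong selection. Every matrix satisfies the restricted isometry property (RIP) with $\delta_{K+1}\le\delta$, and every coefficient has peak-to-average ratio at most $R$ across the channels. For $\delta$ bounded away from 1, we determine the least number of rows per matrix up to a factor $O(\ln(en/K))$, for all $n,K,L,R$. For fixed $\delta,R$ and $n\ge K^2$, the answer is $K^{3/2}+K^2/L$. Identical matrices need order $K^2$ rows in this setting. Different matrices therefore give a polynomial gain in the worst case, but no design and no number of channels lowers the exponent below $3/2$. Without the RIP, $O(RK)$ rows suffice once $L\ge 8RK\log_2 n$.

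**Keywords:** Compressed sensing; Simultaneous orthogonal matching pursuit; Multiple measurement vectors; Restricted isometry property; Lower bound

## 1. Introduction

In the multiple measurement vectors (MMV) problem, several sparse signals are observed through
$$\mathbf y_\ell=\mathbf A_\ell\mathbf x_\ell,\qquad \ell\in\Pi:=\{1,\dots,L\},\tag{1}$$
where $\mathbf A_\ell\in\mathbb R^{m\times n}$. The task is to find the joint support $\Gamma=\bigcup_\ell\{i\mid \mathbf x_\ell(i)\neq0\}$, given that $|\Gamma|\le K$.

Much of the literature treats identical matrices. Tropp et al. [1] analyzed simultaneous orthogonal matching pursuit (SOMP), and Chen and Huo [2] gave worst-case conditions for general selection norms. Determe et al. [3] carried single-channel isometry conditions over to SOMP. Gribonval et al. [4] showed that many channels help when the coefficients are random. For one channel, Rauhut [5] showed that greedy guarantees for random Fourier sampling cannot be made uniform over the signals.

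Different matrices were studied by Baron et al. [6] and by Heckel and Bölcskei [7], who obtained gains for random coefficients. Hsieh et al. [8] gave deterministic conditions that depend on the signals. For standard SOMP, their condition needs isometry constants of order $1/\sqrt K$. Their gains in $L$ concern modified algorithms and signals close to a common vector.

The restricted isometry constant (RIC) $\delta_K(\mathbf A)$ is the least $\delta$ for which
$$(1-\delta)\|\mathbf h\|_2^2\le\|\mathbf A\mathbf h\|_2^2\le(1+\delta)\|\mathbf h\|_2^2\tag{2}$$
holds for every $K$-sparse $\mathbf h$. The matrix has the restricted isometry property (RIP) if this constant is below 1. Li, Ma and Fu [9] proved that SOMP solves (1) in $K$ iterations if
$$\delta_{K+1}(\mathbf A_\ell)<\frac1{\sqrt{LK+1}}\qquad\text{for all }\ell.\tag{3}$$
They also gave counterexamples for every RIC in $[1/\sqrt{K+1},1)$.

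Condition (3) forces $m$ to be at least of order $\min\{n,LK^2\}$. By the counterexamples, any sufficient upper bound on the RIC forces order $\min\{n,K^2\}$ (see Remark 1). We ask how far $m$ can be reduced if each matrix keeps the RIP but the ensemble is otherwise designed freely.

The answer depends on how evenly each coefficient is spread over the channels. Suppose that its peak-to-average ratio is bounded by a constant, that $\delta_{K+1}(\mathbf A_\ell)\le\delta$ for a fixed $\delta<1$, and that $n\ge K^2$. We show that the least $m$ for which SOMP recovers all such signals with no wrong selection is
$$K^{3/2}+\frac{K^2}{L},\tag{4}$$
up to a factor $O(\ln(en/K))$. The signs and the relative sizes of different coefficients are arbitrary. We also find the dependence on $\delta$, on the peak-to-average ratio, and on the selection norm $\ell_p$, $1\le p\le2$. To our knowledge, both the lower and the upper bound are new.

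Section 2 states the algorithm and the recovery criterion. Section 3 gives the lower bound, the matching construction, and an example without the RIP. Section 4 concludes, and Section 5 contains the remaining proofs.

We use the following notation. Let $\Omega=\{1,\dots,n\}$, $1\le K<n$, and $\lambda=\ln(en/K)$. A prime denotes transposition. The $i$th column of $\mathbf A_\ell$ is $\mathbf a_{\ell,i}$, and $g_\ell(j,i)=\mathbf a_{\ell,j}'\mathbf a_{\ell,i}$. Restrictions to $T\subseteq\Omega$ are written $\mathbf A_{\ell,T}$ and $\mathbf x_{\ell,T}$. The projector onto the orthogonal complement of the range of $\mathbf A_{\ell,T}$ is $\mathcal P^\perp_{\ell,T}$. The $i$th row of $\mathbf X=[\mathbf x_1\cdots\mathbf x_L]$ is $\mathbf X(i)$. For $\mathbf v\in\mathbb R^L$, put
$$\|\mathbf v\|_{(p)}=\Big(\frac1L\sum_{\ell}|v_\ell|^p\Big)^{1/p},$$
which is nondecreasing in $p$. We set $\operatorname{sign}0=1$. The symbols $C$ and $C_0$ denote absolute constants, and $C$ may change between occurrences.

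## 2. Problem formulation

Fix $p\in[1,2]$. The choice $p=1$ in Algorithm 1 is the algorithm of [9], and $p=2$ is that of [7].

> **Algorithm 1** (SOMP).
>
> Start with $\Lambda^0=\emptyset$ and $\mathbf r^0_\ell=\mathbf y_\ell$. For $k=0,1,\dots$:
>
> 1. Compute $\mathbf z_\ell^{k+1}=\mathbf A_\ell'\mathbf r_\ell^k$ and $\mathbf Z^{k+1}=[\mathbf z^{k+1}_1\cdots\mathbf z^{k+1}_L]$.
> 2. Choose an index $i$ with the largest *score* $\|\mathbf Z^{k+1}(i)\|_{(p)}$, and set $\Lambda^{k+1}=\Lambda^k\cup\{i\}$.
> 3. Let $\mathbf x_\ell^{k+1}$ minimize $\|\mathbf y_\ell-\mathbf A_\ell\mathbf u\|_2$ over $\mathbf u$ supported in $\Lambda^{k+1}$, and set $\mathbf r_\ell^{k+1}=\mathbf y_\ell-\mathbf A_\ell\mathbf x_\ell^{k+1}$.

The least squares step gives
$$\mathbf z_\ell^{k+1}=\mathbf A_\ell'\mathcal P^\perp_{\ell,\Lambda^k}\mathbf A_\ell\mathbf x_\ell.\tag{5}$$
In particular, indices that have already been selected have score zero.

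**Definition 1.** Let $1\le R\le L^{1/p}$. The signal $\mathbf X$ is *$R$-balanced* if
$$\max_\ell|\mathbf x_\ell(i)|\le R\,\|\mathbf X(i)\|_{(p)}\qquad\text{for all } i\in\Omega.$$

Every signal is $L^{1/p}$-balanced, so the unrestricted setting of [9] is included. A signal is 1-balanced when each row has constant modulus. It is $R$-balanced whenever the moduli within each row differ by a factor of at most $R$.

**Definition 2.** The ensemble $\{\mathbf A_\ell\}_{\ell\in\Pi}$ is *$(K,R)$-exact* if Algorithm 1 gives $\Lambda^{|\Gamma|}=\Gamma$ for every $R$-balanced $\mathbf X$ with $|\Gamma|\le K$, however ties are broken.

For $0<\delta<1$, our bounds are expressed through
$$F=\min\left\{n,\ \frac K{\delta^2}+\min\Big\{K^2,\ \frac{RK^{3/2}}{\delta}+\frac{R^2K^2}{L^{1/p}}\Big\}\right\}.\tag{6}$$

## 3. Measurement analysis of SOMP

### 3.1. Preliminary

The first lemma is standard. It holds because every Gram matrix of at most $K+1$ columns is within $\delta$ of the identity in spectral norm.

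**Lemma 1.** *If $\delta_{K+1}(\mathbf A)\le\delta<1$, $|T|\le K$ and $j\notin T$, then $\|\mathbf A_T\|_2^2\le2$ and $\|\mathbf A_T'\mathbf a_j\|_2\le\delta$.*

**Lemma 2** ([10, Theorem 9.2]). *Let $0<\delta<1$, and let $\boldsymbol\Psi\in\mathbb R^{D\times n}$ have independent equiprobable entries $\pm D^{-1/2}$. If $D\ge C_0K\lambda/\delta^2$, then $\delta_{K+1}(\boldsymbol\Psi)\le\delta$ with probability at least $1/2$.*

For the lower bound, we align a signal with a wrong column in all channels at once. This may also raise the scores of the correct columns. The next lemma overcomes the difficulty by rescaling the rows through a fixed point argument.

**Lemma 3.** *Let $\{\mathbf A_\ell\}$ be $(K,R)$-exact, with $\delta_{K+1}(\mathbf A_\ell)<1$ for all $\ell$. Let $|T|=K$, $j\notin T$, $\eta\ge0$, and let $\Sigma\subseteq\Pi$ have $\lceil L/R^p\rceil$ elements. Suppose that numbers $u_\ell(i)\in[-1,1]$ satisfy, for each $i\in T$,*

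- *(a) $|u_\ell(i)|=1$ for $\ell\in\Sigma$;*
- *(b) $L^{-1}\sum_{\ell\notin\Sigma}u_\ell(i)^2\le\eta^2$;*
- *(c) $g_\ell(j,i)u_\ell(i)\ge0$ for $\ell\in\Pi$.*

*Then there is $T_0\subseteq T$ with $|T_0|>K/2$ such that*
$$\Big\|\Big(\sum_{i\in T_0}g_\ell(j,i)u_\ell(i)\Big)_{\ell\in\Pi}\Big\|_{(p)}\le\frac8R+4\eta.\tag{7}$$

See Section 5.1 for the proof.

For the upper bound, each channel distributes its columns among $B$ mutually orthogonal subspaces, called buckets. Given maps $h_\ell:\Omega\to\{1,\dots,B\}$ and matrices $\boldsymbol\Psi_\ell\in\mathbb R^{D\times n}$ with unit columns $\boldsymbol\psi_{\ell,i}$, define
$$\mathbf a_{\ell,i}=\mathbf e_{h_\ell(i)}\otimes\boldsymbol\psi_{\ell,i}\in\mathbb R^{BD}.\tag{8}$$
Hashing coordinates into buckets is a familiar device in sketching [11] and in measurement design [12]. Applying (2) within each bucket shows that $\delta_{K+1}(\mathbf A_\ell)\le\delta_{K+1}(\boldsymbol\Psi_\ell)$.

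For $j\notin T$, put
$$\kappa_\ell(j,T)=|\{i\in T\mid h_\ell(i)=h_\ell(j)\}|,\qquad Y_\ell(j,T)=\sqrt{\kappa_\ell(j,T)}\,\|\mathbf A_{\ell,T}'\mathbf a_{\ell,j}\|_2,$$
and let $\mathbf Y(j,T)=(Y_\ell(j,T))_{\ell\in\Pi}$.

**Lemma 4.** *Suppose that $\delta_{K+1}(\boldsymbol\Psi_\ell)\le1/2$ for all $\ell$, and that $\|\mathbf Y(j,T)\|_{(p)}\le1/(5R)$ whenever $|T|=K$ and $j\notin T$. Then the ensemble (8) is $(K,R)$-exact.*

**Lemma 5.** *Let $0<\delta\le1/2$, $1\le B\le K$ and $D\ge C_0K\lambda/\delta^2$. Draw each $h_\ell$ uniformly, and draw each $\boldsymbol\Psi_\ell$ as in Lemma 2, conditioned on $\delta_{K+1}(\boldsymbol\Psi_\ell)\le\delta$. Let all draws be independent. With probability at least $1-e^{-K\lambda}$,*
$$\|\mathbf Y(j,T)\|_{(p)}\le\frac{624K}{\sqrt D}\Big(\frac1B+\tau\Big),\qquad \tau=\min\Big\{\Big(\frac\lambda L\Big)^{1/p},\Big(\frac\lambda L\Big)^{1/2}\Big\},\tag{9}$$
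*for all $|T|=K$ and $j\notin T$.*

These two lemmas are proved in Sections 5.2 and 5.3.

### 3.2. A lower bound for every RIP ensemble

**Theorem 1.** *Let $1\le p\le2$, $1\le R\le L^{1/p}$ and $0<\delta<1$. If $\{\mathbf A_\ell\}\subset\mathbb R^{m\times n}$ is $(K,R)$-exact and $\delta_{K+1}(\mathbf A_\ell)\le\delta$ for all $\ell$, then*
$$m\ge2^{-12}(1-\delta)^2F.$$

**Proof.** Fix $j\in\Omega$. We bound the energy in the $j$th rows of the Gram matrices, and then compare it with their rank.

*Step 1: the size of individual correlations.* For each $\ell$, let $E_\ell\subseteq\Omega\setminus\{j\}$ index the $K$ largest values of $|g_\ell(j,i)|$. Let $\gamma_\ell$ be the smallest of these $K$ values. Lemma 1 gives $K\gamma_\ell^2\le\delta^2$.

Now fix $\ell_0$, and apply Lemma 3 with $T=E_{\ell_0}$, $\eta=0$, and a set $\Sigma$ containing $\ell_0$. Take $u_\ell(i)=\operatorname{sign}g_\ell(j,i)$ for $\ell\in\Sigma$, and $u_\ell(i)=0$ otherwise. Keeping only coordinate $\ell_0$ in (7) gives $L^{-1/p}K\gamma_{\ell_0}/2\le8/R$. Hence, for every $\ell$,
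$$\gamma_\ell\le\gamma:=\min\Big\{\frac\delta{\sqrt K},\ \frac{16L^{1/p}}{RK}\Big\}.\tag{10}$$

*Step 2: their mean square over the channels.* Set $\tilde g_\ell(i)=g_\ell(j,i)$ for $i\notin E_\ell\cup\{j\}$, and $\tilde g_\ell(i)=0$ otherwise. Then $|\tilde g_\ell(i)|\le\gamma$, so
$$q_i:=\frac1L\sum_\ell\tilde g_\ell(i)^2\le\gamma^2\le\frac{\delta^2}K.$$
Let $T\subseteq\Omega\setminus\{j\}$ index the $K$ largest $q_i$, and put $q=\min_{i\in T}q_i$.

Suppose that $q>0$. Choose any $\Sigma$ of the size required in Lemma 3, and define, for $i\in T$,
$$u_\ell(i)=\begin{cases}\operatorname{sign}g_\ell(j,i),&\ell\in\Sigma,\\[1mm] \dfrac{q\,\tilde g_\ell(i)}{q_i\gamma},&\ell\notin\Sigma.\end{cases}$$
These numbers lie in $[-1,1]$ and satisfy (a)–(c) with $\eta=\sqrt q/\gamma$. In both cases,
$$g_\ell(j,i)u_\ell(i)\ge\frac{q\,\tilde g_\ell(i)^2}{q_i\gamma},$$
and the right side has average $q/\gamma$ over $\ell$. Since $\|\cdot\|_{(p)}\ge\|\cdot\|_{(1)}$, inequality (7) yields
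$$\frac{Kq}{2\gamma}\le\frac8R+\frac{4\sqrt q}\gamma.$$
Thus $Kq\le32\gamma/R$ or $Kq\le16\sqrt q$. We obtain
$$q\le q_*:=\min\Big\{\frac{\delta^2}K,\ \max\Big\{\frac{32\gamma}{RK},\frac{256}{K^2}\Big\}\Big\},\tag{11}$$
which also holds if $q=0$.

*Step 3: rank.* We have $g_\ell(j,j)^2\le4$ and $\sum_{i\in E_\ell}g_\ell(j,i)^2\le1$. Also $\sum_{i\in T}q_i\le1$, and $q_i\le q_*$ outside $T$. Therefore
$$\frac1L\sum_\ell\sum_{i\in\Omega}g_\ell(j,i)^2\le6+nq_*.\tag{12}$$
Each Gram matrix has rank at most $m$. As in Welch's argument [13],
$$\|\mathbf A_\ell'\mathbf A_\ell\|_F^2\ge\frac{(\operatorname{tr}\mathbf A_\ell'\mathbf A_\ell)^2}m\ge\frac{n^2(1-\delta)^2}m.$$
Summing (12) over $j$ gives $(1-\delta)^2/m\le6/n+q_*$. Hence
$$m\ge(1-\delta)^2\min\Big\{\frac n{12},\frac1{2q_*}\Big\}.\tag{13}$$
By (10),
$$\frac{RK}{32\gamma}=\max\Big\{\frac{RK^{3/2}}{32\delta},\frac{R^2K^2}{512L^{1/p}}\Big\}\ge2^{-10}\Big(\frac{RK^{3/2}}\delta+\frac{R^2K^2}{L^{1/p}}\Big).$$
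So $1/q_*$ is at least $2^{-11}$ times the second entry of the outer minimum in (6). The theorem follows from (13). ∎

**Remark 1.** The estimate $q\le\delta^2/K$ uses only the RIP. With it alone, Step 3 gives the familiar bound $m\ge(1-\delta)^2\min\{n/12,K/(2\delta^2)\}$. This proves the statements made after (3). The new terms in (6) come from Lemma 3, which uses only the correctness of the first selection.

### 3.3. A matching construction

**Theorem 2.** *Let $1\le p\le2$, $1\le R\le L^{1/p}$ and $0<\delta<1$. There is a $(K,R)$-exact ensemble with unit columns, $\delta_{K+1}(\mathbf A_\ell)\le\delta$ for all $\ell$, and*
$$m\le C\lambda F.$$
*Moreover, if $R\le\sqrt K$, there is a distribution on matrices with unit columns, $\delta_{K+1}\le\delta$ and*
$$m\le C\Big(\frac{K\lambda}{\delta^2}+\frac{RK^{3/2}\sqrt\lambda}\delta+\frac{R^2K^2\lambda}{L^{1/p}}\Big)\tag{14}$$
*such that $L$ independent draws are $(K,R)$-exact with probability at least $1-e^{-K\lambda}$.*

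**Proof.** Replacing $\delta$ by $\delta/2$ changes only $C$, so assume $\delta\le1/2$.

First let $R\le\sqrt K$. With $c_1=6240$, choose
$$D=\Big\lceil\max\Big\{\frac{C_0K\lambda}{\delta^2},\ c_1^2K,\ (c_1RK\tau)^2\Big\}\Big\rceil,\qquad B=\Big\lceil\frac{c_1RK}{\sqrt D}\Big\rceil.$$
Then $1\le B\le\lceil R\sqrt K\rceil\le K$, and the right side of (9) is at most $1/(5R)$. By Lemmas 4 and 5, the ensemble (8) is exact with the stated probability. Its number of rows is
$$BD\le D+c_1RK\sqrt D.$$
Since $\tau\le(\lambda/L)^{1/p}$ and $\tau^2\le\lambda/L$, both $\tau$ and $\tau^2$ are at most $\lambda L^{-1/p}$. This proves (14).

Next, for any $R$, take all $\mathbf A_\ell$ equal to one matrix $\mathbf A$ with $\delta_{K+1}(\mathbf A)\le\min\{\delta,1/(3\sqrt K)\}$. By Lemma 2, $C\lambda(K/\delta^2+K^2)$ rows suffice. Exactness follows from the argument of [1,2], which we recall. While $\Lambda^k\subsetneq\Gamma$, the residuals lie in the range of $\mathbf A_\Gamma$ and are not all zero, so some score in $\Gamma$ is positive. For $j\notin\Gamma$ and $\mathbf c=(\mathbf A_\Gamma'\mathbf A_\Gamma)^{-1}\mathbf A_\Gamma'\mathbf a_j$,
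$$\mathbf Z^{k+1}(j)=\sum_{i\in\Gamma}c_i\mathbf Z^{k+1}(i),\qquad\|\mathbf c\|_1\le\sqrt K\cdot\frac32\cdot\frac1{3\sqrt K}=\frac12.$$
Thus $j$ is not selected.

Finally, identity matrices are exact with $m=n$. If $R>\sqrt K$, the inner minimum in (6) equals $K^2$, and the last two ensembles suffice. In every case the smallest available ensemble has at most $C\lambda F$ rows. ∎

The ensemble in (14) needs no communication between the sensors. This was one of the motivations for different matrices in [9].

**Corollary 1.** *Fix $\delta\in(0,1)$ and $R\ge1$. Let $1\le p\le2$, $L\ge R^p$ and $n\ge K^2$. Let $m^*$ be the least number of rows of a $(K,R)$-exact ensemble with all $\delta_{K+1}(\mathbf A_\ell)\le\delta$. There are $c',C'>0$, depending only on $\delta$ and $R$, such that*
$$c'\Big(K^{3/2}+\frac{K^2}{L^{1/p}}\Big)\le m^*\le C'\Big(K^{3/2}+\frac{K^2}{L^{1/p}}\Big)\ln\frac{en}K.$$
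*Any such ensemble of identical matrices has $m\ge2^{-12}(1-\delta)^2K^2$, whatever $L$ is.*

**Proof.** The first claim follows from Theorems 1 and 2. For the second, take $\mathbf x_1=\dots=\mathbf x_L$. These signals are 1-balanced, and with identical matrices SOMP acts on them as it does on one channel. Apply Theorem 1 with $L=R=1$. ∎

**Remark 2.** Let $p=1$ and $n\ge K^2$. By (6), $F=o(K^2)$ exactly when $R=o(\min\{\sqrt L,\delta\sqrt K\})$. The gain from different matrices thus disappears, up to the logarithm, at $R=\sqrt L$. This is far below the unrestricted value $R=L$.

**Remark 3.** The selection norm affects the exponent. Take $R=1$, so that the signal class does not depend on $p$. Let $\delta$ be fixed, $L=\lceil\sqrt K\rceil$ and $n\ge K^2$. The $\ell_1$ rule of [9] then succeeds with $O(K^{3/2}\lambda)$ rows, whereas the $\ell_2$ rule needs order $K^{7/4}$.

### 3.4. An example without the RIP

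The next result shows that the RIP hypothesis in Theorem 1 cannot be dropped.

**Theorem 3.** *Let $p=1$, $R\ge1$ and $L\ge8RK\log_2n$. There is a $(K,R)$-exact ensemble with $m\le26RK$ in which any $K$ columns of each matrix are linearly independent. Hence SOMP also returns the values of every $R$-balanced signal with $|\Gamma|\le K$.*

The proof is in Section 5.4. These matrices may be very badly conditioned, and we claim no stability for them.

## 4. Conclusion

For noiseless uniform recovery with no wrong selection, and for $\delta$ bounded away from 1, formula (6) gives the number of rows that SOMP needs under the RIP, up to one logarithmic factor. When $\delta$ and $R$ are fixed and $n\ge K^2$, about $\sqrt K$ different matrices lower the exponent of $K$ from $2$ to $3/2$ for the $\ell_1$ rule. Further channels cannot lower it again. The exact logarithmic factors remain open. The lower bound does not address runs of SOMP that allow wrong selections and extra iterations.

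## 5. Proofs

### 5.1. Proof of Lemma 3

Put $\sigma=(|\Sigma|/L)^{1/p}$ and $\beta=\sigma+\eta$. Since $L/R^p\ge1$, we have $1/R\le\sigma\le2/R$.

For $\mathbf w\in[0,1]^T$, define a signal by $\mathbf x_\ell(i)=w_iu_\ell(i)$ on $T$ and zero elsewhere. By (a), row $i$ has maximum modulus $w_i$ and $\|\mathbf X(i)\|_{(p)}\ge\sigma w_i$. The signal is therefore $R$-balanced, with support $\{i\mid w_i>0\}$.

Let $\mathbf z_\ell=\mathbf A_\ell'\mathbf A_\ell\mathbf x_\ell$, and let $s_i(\mathbf w)$ be the score of $i$ in the first iteration. Since $p\le2$,
$$s_i(\mathbf w)\le\sigma\Big(\frac1{|\Sigma|}\sum_{\ell\in\Sigma}\mathbf z_\ell(i)^2\Big)^{1/2}+\Big(\frac1L\sum_{\ell\notin\Sigma}\mathbf z_\ell(i)^2\Big)^{1/2}.$$
Lemma 1 gives $\sum_{i\in T}\mathbf z_\ell(i)^2\le4\|\mathbf x_\ell\|_2^2$. By Minkowski's inequality, (a) and (b),
$$\sum_{i\in T}s_i(\mathbf w)^2\le4K\beta^2.\tag{15}$$

The map
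$$\mathbf w\mapsto\Big(\min\big\{1,\max\{0,\,4-s_i(\mathbf w)/\beta\}\big\}\Big)_{i\in T}$$
is continuous from $[0,1]^T$ to itself. By Brouwer's theorem it has a fixed point $\mathbf w$. At this point,
$$w_i<1\ \Rightarrow\ s_i(\mathbf w)>3\beta,\qquad\quad w_i>0\ \Rightarrow\ s_i(\mathbf w)<4\beta.$$
By (15), at most $4K/9$ indices have $w_i<1$. Thus $T_0=\{i\mid w_i=1\}$ has more than $K/2$ elements, and the signal is nonzero.

Every index in its support has score below $4\beta$. Exactness then requires $s_j(\mathbf w)\le4\beta\le8/R+4\eta$. By (c),
$$\mathbf z_\ell(j)=\sum_{i\in T}w_ig_\ell(j,i)u_\ell(i)\ge\sum_{i\in T_0}g_\ell(j,i)u_\ell(i)\ge0$$
for every $\ell$. This proves (7). ∎

### 5.2. Proof of Lemma 4

Each $Y_\ell(j,T)$ is nondecreasing in $T$, and $n\ge K+1$. The hypothesis therefore holds for all $|T|\le K$.

Suppose that $\Lambda^k\subsetneq\Gamma$. Put $U=\Gamma\setminus\Lambda^k$ and $M=\max_{i\in U}\|\mathbf X(i)\|_{(p)}>0$. Then $|\mathbf x_\ell(i)|\le RM$ for $i\in U$. Write $\mathbf r_\ell^k=\mathbf A_\ell\mathbf v_\ell$, where $\mathbf v_\ell=\mathbf x_\ell-\mathbf x_\ell^k$ is supported in $\Gamma$ and agrees with $\mathbf x_\ell$ outside $\Lambda^k$.

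Fix $j\notin\Lambda^k$ and $\ell$. Let
$$T=\Gamma\setminus\{j\},\qquad\kappa=\kappa_\ell(j,T),\qquad J=\{i\in\Gamma\mid h_\ell(i)=h_\ell(j)\}.$$
The buckets are orthogonal, so the least squares problem splits over them. In the bucket of $j$, compare the minimizer with the true coefficients on $J\cap\Lambda^k$. This gives
$$\|\mathbf A_{\ell,J}\mathbf v_{\ell,J}\|_2\le\|\mathbf A_{\ell,J\cap U}\mathbf x_{\ell,J\cap U}\|_2.$$
Since $|J|\le\kappa+1$ and the RIC is at most $1/2$, it follows that $\|\mathbf v_{\ell,J}\|_2^2\le3(\kappa+1)R^2M^2$. The columns have unit norm, so
$$|\mathbf z_\ell^{k+1}(j)-\mathbf x_\ell(j)|=\Big|\sum_{i\in J\setminus\{j\}}g_\ell(j,i)\mathbf v_\ell(i)\Big|\le\sqrt6\,RM\,Y_\ell(j,T).$$
Here we used $\kappa+1\le2\kappa$ if $\kappa\ge1$. If $\kappa=0$, the sum is empty.

Since $\sqrt6/5<1/2$, we conclude that
$$\|\mathbf Z^{k+1}(j)-\mathbf X(j)\|_{(p)}<M/2\qquad\text{for all }j\notin\Lambda^k.\tag{16}$$
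Indices outside $\Gamma$ thus have score below $M/2$, while some index in $U$ has score above $M/2$. Indices in $\Lambda^k$ have score zero. The next selection lies in $U$, and induction completes the proof. ∎

### 5.3. Proof of Lemma 5

Let $t=p$ if $\lambda\le L$, and $t=2$ otherwise. Then $p\le t\le2$ and $\tau=(\lambda/L)^{1/t}$. Put $\nu=K/B\ge1$.

Fix $(j,T)$ and one channel, whose index we omit. Define
$$Q=D\|\mathbf A_T'\mathbf a_j\|_2^2,\qquad W=\kappa+Q,$$
so that $Y=\sqrt{\kappa Q/D}$. Let $J$ consist of the $\kappa$ indices of $T$ in the bucket of $j$. Then $Q=\|\boldsymbol\Psi_J'\boldsymbol\epsilon\|_2^2$, where $\boldsymbol\epsilon=\sqrt D\boldsymbol\psi_j$.

Before conditioning on the RIP, $\boldsymbol\epsilon$ is a vector of independent signs, independent of $h$ and $\boldsymbol\Psi_T$. We use the standard Gaussian linearization (see, e.g., [14]). Let $\boldsymbol\xi$ be standard normal in $\mathbb R^\kappa$. Whenever $\|\boldsymbol\Psi_T\|_2^2\le2$,
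$$\mathbb E_{\boldsymbol\epsilon}e^{Q/8}=\mathbb E_{\boldsymbol\xi}\mathbb E_{\boldsymbol\epsilon}e^{\boldsymbol\epsilon'\boldsymbol\Psi_J\boldsymbol\xi/2}\le\mathbb E_{\boldsymbol\xi}e^{\|\boldsymbol\Psi_J\boldsymbol\xi\|_2^2/8}\le2^{\kappa/2}.$$
The conditioning event has probability at least $1/2$ and implies $\|\boldsymbol\Psi_T\|_2^2\le2$. Also, $\kappa$ is binomial with parameters $K$ and $1/B$. Since $e^{1/8}\sqrt2<2$, the conditioned law satisfies
$$\mathbb Ee^{W/8}\le2\,\mathbb E2^\kappa=2(1+1/B)^K\le e^{2\nu}.\tag{17}$$

Now put
$$V=K^{1-t}(\kappa Q)^{t/2}\,\mathbf 1\{W>64\nu\}.$$
Since $\kappa\le K$, we have $\kappa^{t/2}\le K^{t-1}W^{1-t/2}$, and so $V\le W$. We also have $V\le K^{1-t}W^2\mathbf 1\{W>64\nu\}$. Combine these bounds with
$$e^a\le1+ae^a\ \ (a\ge0),\qquad W^2\le560e^{W/32},\qquad\mathbf 1\{W>64\nu\}\le e^{W/32-2\nu}.$$
The result is
$$e^{V/16}\le1+35K^{1-t}e^{W/8-2\nu}.$$
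By (17), $\mathbb Ee^{V/16}\le\exp(35K^{1-t})$.

The channels are independent. By Markov's inequality, except with probability $e^{-4K\lambda}$,
$$\sum_\ell V_\ell\le560LK^{1-t}+64K\lambda.$$
On this event,
$$\frac1L\sum_\ell(\kappa_\ell Q_\ell)^{t/2}\le(64\nu)^t+560+\frac{64K^t\lambda}L.$$
Taking $t$th roots gives $\sqrt D\,\|\mathbf Y\|_{(t)}\le624\nu+64K\tau$, which implies (9) for this pair. There are at most $n\binom nK\le e^{3K\lambda}$ pairs $(j,T)$, and a union bound finishes the proof. ∎

### 5.4. Proof of Theorem 3

We use maps with few pairwise collisions, as in superimposed codes [15]. Let $B=\lceil24RK\rceil$ and $b=L/(4RK)$. For independent uniform maps $h_\ell:\Omega\to\{1,\dots,B\}$ and $i\ne j$, let $N_{ij}$ count the channels with $h_\ell(i)=h_\ell(j)$. Then $\mathbb E4^{N_{ij}}\le e^{3L/B}\le e^{b/2}$, so
$$\mathbb P(N_{ij}\ge b)\le2^{-b}\le n^{-2}.$$
We may therefore fix maps with $N_{ij}\le b$ for all $i\neq j$.

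Let $\mathbf H_\ell$ have columns $\mathbf e_{h_\ell(i)}$, and let $\mathbf V$ be a $K\times n$ Vandermonde matrix with distinct nodes. Define
$$\mathbf A_\ell=\begin{bmatrix}\mathbf H_\ell\\ \varepsilon\mathbf V\end{bmatrix}.$$
It has $B+K\le26RK$ rows, and any $K$ columns are independent when $\varepsilon>0$.

Write $\mathbf G_{\ell,\Lambda}(\varepsilon)=\mathbf A_\ell'\mathcal P^\perp_{\ell,\Lambda}\mathbf A_\ell$. Its columns indexed by $\Lambda$ vanish, and
$$\mathbf u'\mathbf G_{\ell,\Lambda}(\varepsilon)\mathbf u=\min_{\operatorname{supp}(\mathbf c)\subseteq\Lambda}\Big(\|\mathbf H_\ell(\mathbf u-\mathbf c)\|_2^2+\varepsilon^2\|\mathbf V(\mathbf u-\mathbf c)\|_2^2\Big).$$
This is at least its value at $\varepsilon=0$. Inserting a minimizer for $\varepsilon=0$ shows that it converges to that value as $\varepsilon\to0$. By polarization, $\mathbf G_{\ell,\Lambda}(\varepsilon)\to\mathbf G_{\ell,\Lambda}(0)$. There are finitely many pairs $(\ell,\Lambda)$, so we can fix $\varepsilon>0$ for which all entries differ from their limits by at most $1/(8RK)$.

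Suppose that $\Lambda=\Lambda^k\subsetneq\Gamma$, and define $U$ and $M$ as in Section 5.2. Fix $j\notin\Lambda$. The $j$th entry of $\mathbf G_{\ell,\Lambda}(0)\mathbf x_\ell$ is zero if the bucket of $j$ meets $\Lambda$. Otherwise, it is the sum of the coefficients in that bucket. In either case, it differs from $\mathbf x_\ell(j)$ by at most $RM\,\kappa_\ell(j,\Gamma\setminus\{j\})$. The average of this error over $\ell$ is at most $RMKb/L=M/4$.

Passing from $0$ to $\varepsilon$ adds at most $|U|RM/(8RK)\le M/8$ in each channel. By (5), inequality (16) holds, so the next selection lies in $U$. After $|\Gamma|$ iterations the support has been found, and least squares returns $\mathbf X$ exactly. ∎
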